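# Consistent Multigroup Low-rank Approximation by Random Bases: The Duality Gap Is Θ(log k)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ordered orthonormal bases whose prefixes must represent $k$ groups of data at every rank. Matakos, Ciaperoni and Mannila prove that, for two groups, the best first vector can be computed in polynomial time and attains a dual lower bound. We determine how closely this bound can be attained for any number of groups, and at all ranks at once, when the basis is drawn at random. In expected polynomial time we construct a list of bases such that, for a uniformly chosen one, the expected loss of every group at every rank is within a factor $O(\log k)$ of the dual bound. The factor depends on neither the dimension nor the rank, and its order is optimal. For two groups the optimal factor is exactly $3/2$, and one eigendecomposition attains it.

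## 1. Introduction

The singular value decomposition is *consistent*: one ordered basis supplies the best subspace of every dimension. When the data are divided into groups and the goal is to minimize the largest group loss, the best subspaces of different dimensions need not be nested.

Matakos et al. (2025) obtain nested subspaces by choosing one vector at a time. Their main result (their Theorem 7.1) concerns a single step with two groups. It shows that the rank-one problem has no duality gap and can be solved in polynomial time. It does not cover more groups, and it does not compare a prefix of length $d>1$ with the best subspace of dimension $d$.

We address both questions using a *lottery*, that is, a probability distribution on ordered bases. One basis is drawn, and it is used for all groups and all ranks. Let $\ell_i(V_d)$ be the marginal loss of group $i$ on the span of the first $d$ vectors. Let $g_d$ be the dual lower bound for the unconstrained problem of rank $d$. We construct a lottery with

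$$\mathbb E\,\ell_i(V_d)\le O(\log k)\,g_d\qquad\text{for all groups } i \text{ and all ranks } d .$$

For comparison, PCA of the pooled data guarantees a factor $k$. Our guarantee is on the expected loss of each group. We do not prove it for a single fixed basis.

Our contributions are the following.

- We give an algorithm with factor $O(\log k)$ in every dimension (Theorem 6.7).
- We show that a factor $\frac14\log_2k$ can be necessary (Theorem 5.1).
- We show that the optimal factor for two groups is exactly $3/2$ (Theorem 7.1).

Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 outlines the method. Section 5 states the problem and its dual. Section 6 treats any number of groups, and Section 7 treats two. The longer proofs are in Appendix A.

## 2. Related Work

**Fair PCA at one rank.** Samadi et al. (2018) introduced the marginal loss. Tantipongpipat et al. (2019) showed that the semidefinite relaxation is exact for two groups, and that $O(\sqrt k)$ extra dimensions suffice for $k$ groups. Shen et al. (2025) solve the two-group case by eigenvalue optimization. At rank one, the rounding of Nemirovski et al. (1999) loses a logarithmic factor. These methods treat each rank separately.

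**Nested subspaces.** Szwagier & Pennec (2025) optimize directly over chains of subspaces. Fries et al. (2026) show that sequential and joint optimization differ for worst-case explained variance. Neither these works nor that of Matakos et al. bounds the marginal loss of every prefix by a multiple of the optimum at its rank.

**Techniques used here.** Our merging step follows the hook walk of Greene et al. (1979). Its pairwise cancellation resembles the analysis of quicksort for ranking by Ailon & Mohri (2008). We also use:

- the maximal function of Hardy & Littlewood (1930), with the classical devices of random dyadic shifts and least concave majorants;
- multiplicative weights (Arora et al., 2012);
- geometric cost classes, as in incremental approximation (Lin et al., 2010);
- random projections with a prescribed mean (Warmuth & Kuzmin, 2008).

The lower bound adapts the halving adversary of Azar et al. (1995). The distribution in Section 7 is a spectral version of the SQUARE scheduling rule of Christodoulou et al. (2010).

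## 3. Preliminaries

**Notation.** The groups $\mathbf A^1,\dots,\mathbf A^k$ have $n$ columns, where $k,n\ge2$. We put $\mathbf C_i=(\mathbf A^i)^\top\mathbf A^i$. For a symmetric matrix $\mathbf C$, let $\Lambda_d(\mathbf C)$ be the sum of its $d$ largest eigenvalues.

The orthogonal projector onto a subspace $U$ is $\mathbf P_U$. We write $\oplus$ and $\ominus$ for orthogonal sum and difference. A *chain* is a nested sequence of subspaces, with repetitions allowed.

**Losses.** The marginal loss of $U$ for $\mathbf C$ is

$$\ell_{\mathbf C}(U)=\Lambda_{\dim U}(\mathbf C)-\operatorname{tr}(\mathbf C\mathbf P_U).$$

It is nonnegative by Ky Fan's principle, and it vanishes on $\{0\}$ and $\mathbb R^n$. We write $\ell_i=\ell_{\mathbf C_i}$. A statement about $\ell$ without a subscript holds for every symmetric $\mathbf C$.

Let $\mathcal F_d=\{\mathbf X:0\preceq\mathbf X\preceq\mathbf I,\ \operatorname{tr}\mathbf X=d\}$, and define

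$$g_d=\min_{\mathbf X\in\mathcal F_d}\ \max_i\ \{\Lambda_d(\mathbf C_i)-\operatorname{tr}(\mathbf C_i\mathbf X)\}.\tag{1}$$

Every $d$-dimensional subspace $U$ satisfies $\max_i\ell_i(U)\ge g_d$.

**Property 1 (Exchange).** *If $R\subseteq G\cap F^\perp$ and $\dim R=\dim G-\dim F$, then*

$$\ell(G\ominus R)+\ell(F\oplus R)=\ell(F)+\ell(G).$$

*In particular, each term on the left is at most $\ell(F)+\ell(G)$.*

This holds because the two pairs have the same dimensions and the same sum of projectors.

**Property 2 (Layers).** *Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf C$, and let $\mathbf S_p$ project onto its first $p$ eigenvectors. Then*

$$\ell_{\mathbf C}=\sum_{p<n}(\lambda_p-\lambda_{p+1})\,\ell_{\mathbf S_p}.$$

*Along an increasing chain, $\ell_{\mathbf S_p}$ is nondecreasing up to dimension $p$ and nonincreasing from dimension $p$ on.*

The identity follows from $\mathbf C=\lambda_n\mathbf I+\sum_p(\lambda_p-\lambda_{p+1})\mathbf S_p$ and $\Lambda_d(\mathbf S_p)=\min(d,p)$. For the monotonicity, note that $\ell_{\mathbf S_p}(U)$ equals $\operatorname{tr}((\mathbf I-\mathbf S_p)\mathbf P_U)$ when $\dim U\le p$, and $\operatorname{tr}(\mathbf S_p(\mathbf I-\mathbf P_U))$ when $\dim U\ge p$.

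## 4. Overview of the Method

We first solve (1) separately at each rank and sample a subspace from each solution. A randomized merge sort then turns these unrelated subspaces into a chain. Repeating the sort with varying weights on the ranks balances the losses.

> **Algorithm 1** Consistent lottery
>
> **Input:** $\mathbf A^1,\dots,\mathbf A^k$ and an accuracy $\eta>0$.
>
> 1. For each $1\le d<n$, find $\mathbf X_d\in\mathcal F_d$ whose value in (1) is at most $g_d+\eta$. Let $w_d$ be the larger of this value and $\eta$.
> 2. Form the classes $D_j=\{d:4^{j-1}<w_d\le4^j\}$, for $j\in\mathbb Z$.
> 3. For each nonempty class, compute $\tau=\lceil kn\ln(kn)\rceil$ chains on its ranks (Lemma 6.6).
> 4. For $t=1,\dots,\tau$, go through the classes in increasing order. Fit the $t$-th chain of each class into the gaps of the chain built so far (Lemma 6.2).
> 5. **Return** an ordered orthonormal basis for each of the $\tau$ complete chains.

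**Quality of the solutions.** A merge can move loss between ranks, but it preserves the expected total exactly. We show that the movement over the whole sort is controlled by a maximal function. The weak-type maximal inequality then gives a factor $O(\log k)$, however deep the sort is.

**Complexity.** We count arithmetic operations, square roots, uniform random numbers and symmetric eigendecompositions as exact. The semidefinite programs in Step 1 take time polynomial in the input size and $\log(1/\eta)$. The remaining steps take expected time polynomial in $k$ and $n$.

## 5. The Consistent Lottery Problem

**Problem 1 (CONSISTENT-LOTTERY).** Find a lottery and a factor $\alpha$, as small as possible, such that

$$\mathbb E\,\ell_i(V_d)\le\alpha\,g_d\qquad\text{for all } i \text{ and } d.$$

**Convexity analysis.** Every $\mathbf X\in\mathcal F_d$ is the mean of a random projector of rank $d$. To sample one, divide $[0,d)$ into half-open intervals whose lengths are the eigenvalues of $\mathbf X$. Draw $\xi$ uniformly from $[0,1)$. Then keep the eigenvectors whose intervals contain $\xi,\xi+1,\dots,\xi+d-1$.

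Thus a lottery attains $g_d$ at any one rank, and any factor above $1$ in Problem 1 is caused by consistency.

**The dual problem.** By the minimax theorem, $g_d$ is also the value of the following problem.

**Problem 2 (RANK-$d$ DUAL).**

$$\max_{\boldsymbol\mu\ge0,\ \mathbf 1^\top\boldsymbol\mu=1}\ \sum_i\mu_i\Lambda_d(\mathbf C_i)-\Lambda_d\Big(\sum_i\mu_i\mathbf C_i\Big).$$

For $d=1$ this is the dual of Matakos et al. Its objective equals $\min_{\dim U=d}\sum_i\mu_i\ell_i(U)$. Taking uniform $\boldsymbol\mu$ shows that the eigenbasis of $\sum_i\mathbf C_i$ achieves $\alpha=k$. The next result shows that some dependence on $k$ is necessary.

**Theorem 5.1.** *For $k=2^h$ there is an instance in dimension $3(k-1)$ with the following properties. At each of $k$ given ranks, some subspace has loss at most $1$ for all groups. Under every lottery, some group has expected loss at least $h/4$ at one of these ranks.*

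*Proof.* Take a complete binary tree with leaves $1,\dots,k$ in order. Give each internal node $u$ three coordinates $x_u,y_u,z_u$. For each leaf $a$, define a set $S_a$ of coordinates:

- $x_u\in S_a$ if $a$ is in the left subtree of $u$, or lies to the right of all leaves of $u$;
- $y_u,z_u\in S_a$ if $a$ lies to the right of the left subtree of $u$.

Suppose $a<b$ have lowest common ancestor $u$. Then $S_a\setminus S_b=\{x_u\}$ and $y_u,z_u\in S_b\setminus S_a$. Hence the ranks $d_a=|S_a|$ increase strictly.

Let $\mathbf C_a$ be the coordinate projector onto $S_a$. The span of $S_b$ costs group $a$ exactly $\min(d_a,d_b)-|S_a\cap S_b|\le1$.

Now fix any basis, and let $\pi_a(x)$ be the diagonal entry of $\mathbf P_{V_{d_a}}$ at coordinate $x$. It is nondecreasing in $a$, and

$$2\,\ell_a(V_{d_a})=\sum_{x\in S_a}(1-\pi_a(x))+\sum_{x\notin S_a}\pi_a(x).$$

Sum this over $a$. At each node $u$, pair the leaves of its left subtree with those of its right subtree. A pair $a<b$ contributes $1-\pi_a(x_u)+\pi_b(x_u)\ge1$. There are $hk/2$ pairs in all, so $\frac1k\sum_a\ell_a(V_{d_a})\ge h/4$. Taking expectations finishes the proof. □

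## 6. Algorithms for Consistent Lotteries

The constructions in Lemmas 6.1–6.5 never look at the data, so each works for all $\mathbf C$ simultaneously. Proofs are in Appendix A.

**Exchanges between chains.** The subspace $R$ of Property 1 can be chosen coherently for two whole chains.

**Lemma 6.1.** *Let $F_1\supseteq\dots\supseteq F_{p+1}=\{0\}$ and $G_1\subseteq\dots\subseteq G_{q+1}=\mathbb R^n$, with $\dim F_1\le\dim G_1$. In polynomial time one can find subspaces*

$$R_{uv}\subseteq G_v\cap F_u^\perp,\qquad\dim R_{uv}=\dim G_v-\dim F_u,$$

*that are increasing in both $u$ and $v$.*

**Lemma 6.2.** *Let $B\subseteq T$, and let $(U_d)$ be a chain with dimensions between $\dim B$ and $\dim T$. In polynomial time one can find a chain $(U_d')$ of the same dimensions such that $B\subseteq U_d'\subseteq T$ and*

$$\ell(U_d')\le\ell(U_d)+\ell(B)+\ell(T).$$

**Merging.** Consider the sequence $F_p,\dots,F_1\mid G_1,\dots,G_q$. The index of a position $x$ on its own side is its distance from the cut, and we denote it by $r_x$.

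> **Algorithm 2** MERGE
>
> 1. Compute the array $R_{uv}$. Set $(a,c)=(p+1,q+1)$, $B=\{0\}$ and $T=\mathbb R^n$.
> 2. The *active* positions are the left positions $u<a$ and the right positions $v<c$. They currently hold $T\ominus R_{uc}$ and $B\oplus R_{av}$, respectively.
> 3. While there is an active position, choose one uniformly as the *pivot*.
>    - For a left pivot $u$, freeze the subspaces at left positions $u,\dots,a-1$. Set $B\leftarrow T\ominus R_{uc}$ and $a\leftarrow u$.
>    - For a right pivot $v$, freeze the subspaces at right positions $v,\dots,c-1$. Set $T\leftarrow B\oplus R_{av}$ and $c\leftarrow v$.
> 4. **Return** the frozen subspaces.

**Lemma 6.3.** *Let $U_x$ and $U_x'$ be the input and output of MERGE at position $x$. The output is a chain with $\dim U_x'=\dim U_x$. Moreover,*

$$\mathbb E\sum_x\ell(U_x')=\sum_x\ell(U_x),\qquad \mathbb E\,\ell(U_x')\le\ell(U_x)+\sum_m\frac{\ell(U_m)}{\max(r_x,r_m)}.$$

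**Sorting.** The procedure SORT takes possibly random subspaces $Q_1,\dots,Q_N$ of fixed, nondecreasing dimensions. Let $h$ be minimal with $2^h\ge N$.

SORT draws $\sigma$ uniformly from $\{0,\dots,2^h-1\}$. It prepends $\sigma$ copies of $\{0\}$ and appends copies of $\mathbb R^n$ to reach length $2^{h+1}$. It then merges the two halves of every dyadic block, from the bottom up, and discards the padding.

Write $P_1\subseteq\dots\subseteq P_N$ for the output, and put

$$b(m)=\mathbb E\,\ell(Q_m),\qquad f(x)=\mathbb E\,\ell(P_x).$$

For an interval $W$ of positions, let $\Delta(m,W)$ be the size of the smallest interval containing both $W$ and $m$.

**Lemma 6.4.** *With $K=2600$, every interval $W$ satisfies*

$$\frac1{|W|}\sum_{x\in W}f(x)\le K\sum_m\frac{b(m)}{\Delta(m,W)}.$$

For a single position, the right side can be of order $\log N$ even when $b\le1$. Property 2 lets us pass to an estimate in which $N$ plays no role. For $y\ge0$ on $\{1,\dots,N\}$, let $My(m)$ be the largest average of $y$ over an interval containing $m$.

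**Lemma 6.5.** *For every $y\ge0$,*

$$\sum_xy(x)f(x)\le4K\sum_mb(m)\,My(m).$$

**Balancing the groups.** Put $\Gamma=8K(1+2\ln k)$.

**Lemma 6.6.** *Let $D$ be a set of ranks with $w_d\le w$ for all $d\in D$. In expected polynomial time one can find $\tau$ chains $(U^t_d)_{d\in D}$, with $\dim U^t_d=d$, such that*

$$\frac1\tau\sum_t\ell_i(U^t_d)\le12\,\Gamma w\qquad\text{for all } i \text{ and all } d\in D.$$

Combining the classes gives the main result.

**Theorem 6.7.** *Algorithm 1 runs in expected polynomial time. The uniform lottery on its $\lceil kn\ln(kn)\rceil$ bases satisfies*

$$\mathbb E\,\ell_i(V_d)\le c_0\,(1+2\ln k)\,(g_d+\eta)\qquad\text{for all } i \text{ and } d,$$

*where $c_0=768K$ is an absolute constant. A lottery satisfying this bound with $\eta=0$ exists. Together with Theorem 5.1, this shows that the worst-case factor in Problem 1 is $\Theta(\log k)$.*

The constant $c_0$ is large, and we have not tried to optimize it.

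## 7. Algorithm and Analysis for Two Groups

**Algorithm.** Draw $t>0$ with $\Pr[t>x]=1/(1+x^2)$. Return the eigenvectors of $\mathbf C_1+t\mathbf C_2$ in decreasing order of eigenvalue.

**Theoretical analysis.** This rule is optimal in the worst case.

**Theorem 7.1.** *For two groups, this lottery satisfies $\mathbb E\,\ell_i(V_d)\le\frac32g_d$ for $i=1,2$ and all $d$. No factor below $\frac32$ can be guaranteed by any lottery, even for diagonal matrices and two ranks.*

The exact first vector $\mathbf v^*$ of Matakos et al., whose loss is $g_1$, can also be retained. Apply Lemma 6.2 with $B=\operatorname{span}(\mathbf v^*)$ and $T=\mathbb R^n$. Every basis then starts with $\mathbf v^*$, and the expected losses at rank $d$ are at most $\frac32g_d+g_1$.

## 8. Conclusion

A random ordered basis can meet the dual bounds at all ranks within a factor $\Theta(\log k)$, and within exactly $3/2$ for two groups. Both statements concern the expected loss of each group. We leave open whether a single basis always achieves $O(\log k)$ independently of the dimension.

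## A. Proofs

### A.1. Proof of Lemma 6.1

Set $R_{p+1,v}=G_v$ and $R_{u,q+1}=F_u^\perp$. Fill in the other entries in decreasing order of $u+v$.

Both $R_{u+1,v}$ and $R_{u,v+1}$ lie in $R_{u+1,v+1}$. Their intersection therefore has dimension at least

$$\dim R_{u+1,v}+\dim R_{u,v+1}-\dim R_{u+1,v+1}=\dim G_v-\dim F_u\ge0.$$

Take $R_{uv}$ to be any subspace of the intersection with exactly this dimension. □

### A.2. Proof of Lemma 6.2

Apply Lemma 6.1 to the chain $(U_d)$ and the single subspace $T$. It gives subspaces $R_d\subseteq T\cap U_d^\perp$ that decrease with $d$. The subspaces $\tilde U_d=T\ominus R_d$ form a chain. By Property 1, $\ell(\tilde U_d)\le\ell(U_d)+\ell(T)$.

Apply Lemma 6.1 again, now to $B$ and $(\tilde U_d)$. It gives increasing subspaces $R_d'\subseteq\tilde U_d\cap B^\perp$. The subspaces $U_d'=B\oplus R_d'$ form a chain between $B$ and $T$, and $\ell(U_d')\le\ell(\tilde U_d)+\ell(B)$. □

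### A.3. Proof of Lemma 6.3

**The output is a chain.** Each step preserves the relations

$$T=B\oplus R_{ac},\qquad\dim B=\dim F_a,\qquad\dim T=\dim G_c.$$

Since the array is increasing, the active subspaces on each side form a chain between $B$ and $T$. They have the correct dimensions, and initially they equal the inputs. The frozen left subspaces form a chain ending at $B$, and the frozen right subspaces form one starting at $T$. So the output is a chain.

**The expected total is preserved.** Write $\boldsymbol\Pi_{uv}$ for the projector onto $R_{uv}$. For an active left position $u$ and an active right position $v$, put

$$\mathbf Z_{uv}=\boldsymbol\Pi_{ac}-\boldsymbol\Pi_{uc}-\boldsymbol\Pi_{av}+\boldsymbol\Pi_{uv}.$$

Pivoting on $u$ changes the projector at each active $v$ by $\mathbf Z_{uv}$, and changes nothing else. Pivoting on $v$ changes the projector at each active $u$ by $-\mathbf Z_{uv}$, and changes nothing else.

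All pivots are equally likely, so these changes cancel in expectation. The sum of all projectors thus has constant expectation. The dimensions are fixed, so the same is true of the total loss.

**The bound at one position.** Property 1 gives

$$\ell(T\ominus R_{uc})\le\ell(F_u)+\ell(T),\qquad\ell(B\oplus R_{av})\le\ell(G_v)+\ell(B).$$

By induction, each of $\ell(B)$ and $\ell(T)$ is at most the sum of the input losses of the pivots chosen so far. Hence $\ell(U_x')-\ell(U_x)$ is at most the sum of $\ell(U_m)$ over the pivots $m$ chosen while $x$ is active.

Generate the pivots by scanning all positions in uniformly random order and skipping the inactive ones. Suppose $m$ is chosen while $x$ is active. Then $m$ comes first in the union of two sets: the $r_m$ positions nearest the cut on the side of $m$, and the $r_x$ positions nearest the cut on the side of $x$. This has probability at most $1/\max(r_x,r_m)$. □

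### A.4. Proof of Lemma 6.4

Padding positions have $b=0$. We first condition on $\sigma$.

For a dyadic block $I$, let $f_I(x)$ be the expected loss at $x$ just after $I$ is sorted. Let $f_I^-(x)$ be the expected loss just before its halves are merged. Write $b(I)=\sum_{m\in I}b(m)$. Lemma 6.3 gives

$$\sum_{x\in I}f_I(x)=b(I),\qquad f_I(x)\le f_I^-(x)+e_I(x),\qquad e_I(x):=\sum_{m\in I}\frac{f_I^-(m)}{\max(r_x,r_m)}.\tag{2}$$

In particular, $e_I(x)\le b(I)/r_x$.

**Step 1: the end of a block.** Number the positions of a dyadic block $J$ as $\rho_m=1,2,\dots$ from either one of its ends. We claim that for every integer $t\ge1$,

$$\sum_{m\in J:\ \rho_m\le t}f_J(m)\le8t\sum_{m\in J}\frac{b(m)}{\max(t,\rho_m)}.\tag{3}$$

If $|J|<2t$, this follows from the identity in (2).

Otherwise, let $J_0\subset J_1\subset\dots\subseteq J$ be the dyadic blocks at that end with size at least $2t$. Then $|J_0|<4t$. For $j\ge1$, each of the first $t$ positions is at distance at least $|J_j|/4$ from the cut of $J_j$. So the left side of (3) is at most

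$$b(J_0)+t\sum_{j\ge1}\frac{4\,b(J_j)}{|J_j|}\le4t\sum_{j\ge0}\frac{b(J_j)}{|J_j|}.$$

A block $J_j$ containing $m$ has size at least $\max(t,\rho_m)$. Summing the geometric series proves (3).

**Step 2: one merge.** Apply (3) to both halves of $I$, numbering each from the cut. This gives

$$e_I(x)=\sum_{t\ge r_x}\frac1{t(t+1)}\sum_{m:\ r_m\le t}f_I^-(m)\le8\sum_{m\in I}b(m)\sum_{t\ge r_x}\frac1{(t+1)\max(t,r_m)}.$$

For $t\ge r_x$ we have $\max(t,r_m)\ge\sqrt{t\max(r_x,r_m)}$. Also,

$$\frac1{(t+1)\sqrt t}\le\frac2{\sqrt t}-\frac2{\sqrt{t+1}}.$$

Put $\delta_{xm}=|x-m|+1$, so that $\delta_{xm}\le2\max(r_x,r_m)$. We obtain

$$e_I(x)\le\frac{16\sqrt2}{\sqrt{r_x}}\sum_{m:\ \delta_{xm}\le|I|}\frac{b(m)}{\sqrt{\delta_{xm}}}.$$

Now average over $\sigma$. Let $x$ be an original position, and let $e_L(x)$ denote $e_I(x)$ for the block of size $L$ containing $x$. Each of the $L/2$ possible values of $r_x$ has probability at most $4/L$, including at the top level. Hence $\mathbb E\,r_x^{-1/2}\le4\sqrt{2/L}$, and

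$$\mathbb E\,e_L(x)\le\frac{128}{\sqrt L}\sum_{m:\ \delta_{xm}\le L}\frac{b(m)}{\sqrt{\delta_{xm}}}.\tag{4}$$

**Step 3: an arbitrary interval.** Let $J$ be the smallest dyadic block containing $W$. By (2),

$$\sum_{x\in W}f(x)\le\mathbb E\,b(J)+\sum_{x\in W}\ \sum_{L>|W|}\mathbb E\,e_L(x),\tag{5}$$

where $L$ ranges over the block sizes. We bound the coefficient of $b(m)$ for an original position $m$. Write $\Delta=\Delta(m,W)$.

For the first term, we claim that $\Pr[m\in J]\le2|W|/\Delta$. This is trivial if $\Delta=1$. Otherwise, let $L$ be the largest power of two below $\Delta$, so that $\Delta/2\le L\le2^h$. If $m\in J$, then $W$ does not lie inside a block of size $L$. That event has probability at most $|W|/L$.

For the second term, (4) involves $b(m)$ only when $L\ge\max(|W|,\delta_{xm})\ge\Delta/2$. Over these sizes, $\sum L^{-1/2}\le5/\sqrt\Delta$. Moreover,

$$\sum_{x\in W}\delta_{xm}^{-1/2}\le\frac{4|W|}{\sqrt\Delta}.$$

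Indeed, if $m\in W$, then $\Delta=|W|$ and each value of $\delta_{xm}$ occurs at most twice. If $m\notin W$, the values are the $|W|$ largest among $1,\dots,\Delta$. The average of their inverse square roots is then at most $2/\sqrt\Delta$.

The coefficient of $b(m)$ in (5) is therefore at most $(2+128\cdot5\cdot4)\,|W|/\Delta\le K|W|/\Delta$. □

### A.5. Proof of Lemma 6.5

SORT does not depend on $\mathbf C$, and both sides of the claim are linear in the loss function. By Property 2 we may assume $\mathbf C=\mathbf S_p$.

Then $f$ is nondecreasing on an initial segment of positions and nonincreasing on the rest. We bound the contribution of the second segment by $2K\sum_mb(m)My(m)$. The first segment is handled by reflection.

Write the second segment as $o+1,\dots,o+N'$. Put $W_j=\{o+1,\dots,o+j\}$ and $Y(j)=\sum_{x\in W_j}y(x)$. Let $\hat Y$ be the least concave majorant of $Y$ on $\{0,\dots,N'\}$. It is nondecreasing and vanishes at $0$, so

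$$\hat Y(r)=\sum_{j=1}^{N'}\kappa_j\min(r,j)\qquad\text{for some }\kappa_j\ge0.$$

On this segment $f$ is nonnegative and nonincreasing, and $Y\le\hat Y$. Summation by parts gives

$$\sum_{x>o}y(x)f(x)\le\sum_j\kappa_j\sum_{x\in W_j}f(x).$$

Put $\rho_m=|m-o-1|+1$. Then $\max(j,\rho_m)\le\Delta(m,W_j)\le j+\rho_m$. By Lemma 6.4, the right side above is at most

$$K\sum_mb(m)\sum_j\kappa_j\frac{\min(j,\rho_m)}{\rho_m}=K\sum_mb(m)\,\frac{\hat Y(\min(\rho_m,N'))}{\rho_m}.$$

Averaging $y$ over the smallest interval containing $W_j$ and $m$ shows that $Y(j)\le(j+\rho_m)My(m)$ for all $j$. This bound is affine in $j$, so it also holds for $\hat Y$. Hence $\hat Y(\min(\rho_m,N'))\le2\rho_m\,My(m)$, as required. □

### A.6. Proof of Lemma 6.6

Scale the data so that $w=1$, and put $s=|D|$.

**One set of weights.** Let $y_{id}>0$ sum to $1$ over all groups $i$ and ranks $d\in D$. We construct a random chain $(U_d)_{d\in D}$ with

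$$\mathbb E\sum_{i,d}y_{id}\,\ell_i(U_d)\le\Gamma.\tag{6}$$

Put $\omega_d=\sum_iy_{id}$. List the ranks in increasing order, giving rank $d$ a run of $\lceil s\omega_d\rceil$ positions. There are $N\le2s$ positions in all.

At each position of rank $d$, sample a subspace whose mean projector is $\mathbf X_d$, as in Section 5. For every group, the input losses then satisfy $b\le1$.

Run SORT. The outputs in the run of rank $d$ are nested and have the same dimension, so they coincide. Call this subspace $U_d$.

For a position $x$ of rank $d$, put $y_i(x)=y_{id}/\omega_d$. Thus $\sum_iy_i(x)=1$ at every position. Applying Lemma 6.5 to each group gives

$$\mathbb E\sum_{i,d}y_{id}\,\ell_i(U_d)\le\frac1s\sum_i\sum_xy_i(x)\,\mathbb E\,\ell_i(P_x)\le\frac{4K}s\sum_i\sum_mMy_i(m).$$

The set $\{My_i>\lambda\}$ is a union of intervals on which the average of $y_i$ exceeds $\lambda$. A minimal subcover covers each point at most twice. So this set has size at most $2\|y_i\|_1/\lambda$.

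Since $My_i\le1$ and $\sum_i\|y_i\|_1=N$,

$$\sum_i\sum_mMy_i(m)\le\int_0^1\min\Big(kN,\frac{2N}\lambda\Big)\,d\lambda\le N(1+2\ln k).$$

As $N\le2s$, this proves (6).

**All constraints at once.** There are $\nu=ks$ pairs $(i,d)$. Give each pair initial weight $1$.

In round $t$, let $\pi$ be the normalized weights and set $y=(\pi+1/\nu)/2$. Repeat the construction above until its losses $z^t_{id}=\ell_i(U^t_d)$ satisfy $\langle y,z^t\rangle\le2\Gamma$. By Markov's inequality, this takes at most two attempts in expectation.

The accepted chain satisfies $\langle\pi,z^t\rangle\le4\Gamma$ and $z^t_{id}\le4\Gamma\nu$. Multiply the weight of $(i,d)$ by $1+z^t_{id}/(4\Gamma\nu)$. The total weight then grows by a factor of at most $1+1/\nu$ per round.

We have $1+z\ge2^z$ on $[0,1]$, and $\tau\ge\nu\ln\nu$. After $\tau$ rounds, therefore,

$$\frac{\ln2}{4\Gamma\nu}\sum_tz^t_{id}\le\ln\nu+\frac\tau\nu\le\frac{2\tau}\nu.$$

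Each average loss is thus at most $8\Gamma/\ln2<12\Gamma$. □

### A.7. Proof of Theorem 6.7

Start each of the $\tau$ chains with $\{0\}$ and $\mathbb R^n$. We show by induction over the nonempty classes that, at every rank of $D_j$, every group has final average loss at most $24\Gamma\cdot4^j$. Subspaces already placed are never changed.

A rank $d\in D_j$ lies between two ranks that are already placed. Each of these is $0$, $n$, or a member of an earlier class. By Lemma 6.6 with $w=4^j$ and by Lemma 6.2, the average loss at $d$ is at most

$$12\Gamma\cdot4^j+2\cdot24\Gamma\cdot4^{j-1}=24\Gamma\cdot4^j.$$

This completes the induction. Since $4^j<4w_d\le4(g_d+\eta)$, the loss is at most

$$96\Gamma(g_d+\eta)=768K(1+2\ln k)(g_d+\eta).$$

There are fewer than $n$ nonempty classes. Each uses at most $2\tau$ calls to SORT in expectation, and each call has $O(n)$ positions. So the expected running time is polynomial.

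The arrays $(\mathbb E\,\ell_i(V_d))_{i,d}$ attainable by lotteries form the convex hull of a compact set, which is compact. Letting $\eta\to0$ proves the existence statement.

Finally, Theorem 5.1 extends to every $k$ by repeating groups, with $h=\lfloor\log_2k\rfloor$. □

### A.8. Proof of Theorem 7.1

**Upper bound.** Fix $d$, and let

$$\phi(t)=\min_{\dim U=d}\{\ell_1(U)+t\,\ell_2(U)\}.$$

The algorithm's subspace $V_d$ attains this minimum. The function $\phi$ is concave, nondecreasing, Lipschitz and bounded, and $\phi(0)=0$. Hence $\phi(t)=\int\min(t,x)\,d\kappa(x)$ for the finite measure $\kappa=-\phi''$ on $(0,\infty)$.

At a point of differentiability, every minimizer has $\ell_2=\phi'(t)$. It therefore has

$$\ell_1=\phi(t)-t\phi'(t)=\int_{x<t}x\,d\kappa(x).$$

Taking the expectation over $t$ gives

$$\mathbb E\,\ell_1(V_d)=\int\frac x{1+x^2}\,d\kappa(x)\le\int\min(x,\tfrac12)\,d\kappa(x)=\phi(\tfrac12)\le\tfrac32g_d.$$

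The last step takes $\boldsymbol\mu=(2/3,1/3)$ in Problem 2. Since $1/t$ has the same law as $t$, the bound also holds for the second group.

**Lower bound.** Let $q\ge2$ be an integer, and put $N=q^2$. Take the diagonal matrices below. Adding $\mathbf I$ makes them positive semidefinite without changing any loss.

| Block | Size | Entry of $\mathbf C_1$ | Entry of $\mathbf C_2$ |
|---|---|---|---|
| $x$ | $1$ | $1$ | $-1$ |
| $Y$ | $N$ | $1/N$ | $-1/q$ |
| $Z$ | $N$ | $0$ | $-1/q-1/N$ |
| $E$ | $2N$ | $0$ | $0$ |
| $E'$ | $2N$ | $-1/q$ | $-1/q$ |

Let $\mathbf C=\operatorname{diag}(c_j)$ have $d$-th largest eigenvalue $\theta$. A projector $\mathbf P$ of rank $d$ then has loss

$$\sum_j\big[(c_j-\theta)_+(1-\mathbf P_{jj})+(\theta-c_j)_+\mathbf P_{jj}\big].$$

For both matrices, $\theta=0$ at rank $d_1=2N$, and $\theta=-1/q$ at rank $d_2=5N$.

At rank $d_1$, take $x$ and $2N-1$ coordinates of $E$. The losses are $(1,1)$. At rank $d_2$, take $Y$, $Z$, $E$ and $N$ coordinates of $E'$. The losses are $(1+1/q,\,1)$. Hence $g_{d_1},g_{d_2}\le1+1/q$.

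Suppose a lottery has all four expected losses at most $\beta$. Consider the diagonals of its mean projectors:

- let $p_1\le p_2$ be the entries at $x$ for the two ranks;
- let $y$ be the average entry on $Y$ at rank $d_1$;
- let $1-z$ be the average entry on $Z$ at rank $d_2$.

The four losses give

$$(1-p_1)+(1-y)\le\beta,\qquad qy\le\beta,\qquad qz\le\beta,\qquad(1-1/q)\,p_2+(1-z)\le\beta.$$

Add the first and last inequalities, and use the middle two. This yields $2\beta\ge3-(1+2\beta)/q$. The factor of the lottery is therefore at least

$$\frac{3-1/q}{2(1+1/q)^2},$$

which tends to $3/2$ as $q\to\infty$. □
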